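# Minimax Rates for Large-dimensional Factor Models with Latent Loading Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately an approximate factor model can be estimated when its $N$ loading vectors form at most $K$ unknown groups. The errors are serially and cross-sectionally correlated and have $q\ge4$ moments. We propose a fused principal component estimator whose mean squared error for the factor scores is $O(N^{-1}+K^{2q-4}T^{-q})$ for $K\le\sqrt T$. No condition on the separation or the sizes of the groups is needed. A local averaging step then estimates the loadings and common components. For fixed $K$, at least twice the number of factors, we prove matching minimax lower bounds for all three quantities. For growing $K$, the factor rate is optimal up to a logarithmic factor. With four moments and finitely many well-separated groups, the terms $T^{-2}$, $T^{-1}$, $T^{-1}$ in the three rates of principal components become $T^{-4}$, $(NT)^{-1}+T^{-2}$, $T^{-2}$. We also show that the penalized estimator of He, Liu, Pan and Wang attains none of these rates, whatever its tuning parameter.

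## 1. Introduction

Approximate factor models describe a panel of $N$ series over $T$ periods by a small number $r$ of common factors. They are usually fitted by principal component analysis (PCA); see Bai (2003). In short panels two errors dominate. Each loading vector is learned from only $T$ observations, which costs $T^{-1}$ in mean square. Serial correlation or heteroskedasticity also biases the estimated factor space, which costs $T^{-2}$. Neither error decreases with $N$.

Latent groups of units with a common loading vector offer a way to reduce both. Tu and Wang (2023) and He et al. (2024b) cluster preliminary loading estimates and then pool within groups. He et al. (2024a), the starting point of this paper, add a quadratic fusion penalty to PCA. Their main result, Theorem 3.1, gives convergence rates for the resulting penalized PCA (PPCA) estimators. Their post-grouping theory requires a separation of larger order than $\sqrt{N/T}$, and hence $N=o(T)$.

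The strongest related guarantees that we know of also pass through accurate classification. Bonhomme and Manresa (2015) estimate group-specific time effects at the oracle rate for well-separated groups with exponentially decaying tails and mixing coefficients. Chetverikov and Manresa (2022) give a spectral classifier for independent sub-Gaussian units. Mugnier (2022) allows small groups and an unknown number of them, still under separation. Most recently, Chen et al. (2026) obtain oracle rates for grouped matrix factor models through exact recovery, under separation, exponential-type tails and mixing. Dzemski and Okui (2020) allow some misclassification when estimating time-invariant group means, and Jana et al. (2024) study mislabeling rates under general tails. These results do not give the optimal rates for factor models in which many units must be misclassified, as happens with finitely many moments or nearby groups.

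We make three contributions. First, we construct estimators with faster rates under the error model of He et al. (2024a). For four moments, fixed $K$ and separation $d\in[0,1]$, the mean squared errors compare as follows.

| | PPCA ($r\ge2$, recommended tuning) | This paper |
|---|---|---|
| Factor scores | $\frac1N+\frac1{T^2}$ | $\frac1N+\frac1{T^4}$ |
| Loadings | $\frac1{N^2}+\frac1T$ | $\frac1{N^2}+\frac1{NT}+\frac1{T(1+Td^2)}$ |
| Common components | $\frac1N+\frac1T$ | $\frac1N+\frac1{T(1+Td^2)}$ |

Our bounds hold in expectation and in finite samples. They also cover growing $K$ and approximate groups. Second, we prove that the right-hand column is minimax optimal when $K\ge2r$. Third, we show that no tuning of PPCA attains it.

Section 2 presents the estimators, Section 3 states the results and Section 4 concludes. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_j(\cdot)$ for the $j$th largest singular value. For a random scalar or matrix, $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. The standard basis vectors are $\iota_t$, and $\mathbf 1_I$ is the indicator vector of a set $I$. We put $\operatorname{dist}(A,A')=\min_H\|A-A'H\|_F$, where $H$ ranges over orthogonal matrices. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$, $q$ and the constant $M$ of Section 3.1.

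## 2. Methodology

### 2.1 Preliminary

We observe the $T\times N$ matrix
$$X=FB^\top+E,\qquad F^\top F=TI_r,$$
where $r$ is known. The rows of $B$ are $b_i^\top$, the columns of $E$ are $e_i$, and $C=FB^\top$ is the common component. The $b_i$ take, exactly or approximately, at most $K$ values. Only the upper bound $K$ is given.

Let $D=I_N+\lambda(I_N-\mathbf 1\mathbf 1^\top/N)$. The PPCA estimator $\hat F_\lambda$ consists of the top $r$ eigenvectors of $XD^{-1}X^\top$, scaled by $\sqrt T$. The other PPCA estimators are $\hat B_\lambda=D^{-1}X^\top\hat F_\lambda/T$ and $\hat C_\lambda=\hat F_\lambda\hat B_\lambda^\top$. Thus PPCA shrinks all loading differences by the same factor. We shall instead collapse only the regions where the estimated loadings accumulate.

### 2.2 Fused PCA for estimating the factor scores

**Step 1.** Let $\hat U=(\hat u_1,\dots,\hat u_r)$ contain the top left singular vectors of $X$. Put
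$$\hat B=X^\top\hat U/\sqrt T,\qquad s=\sigma_r(X)/\sqrt{NT},\qquad w=s/(12K\sqrt r).$$

**Step 2.** For each $l\le r$, form the histogram of $\hat b_{1l},\dots,\hat b_{Nl}$ with bins $[jw,(j+1)w)$, $j\in\mathbb Z$. Select the $2K$ fullest bins, or all occupied bins if there are fewer. Let $\mathcal J_l$ be the union of the selected bins and their immediate neighbours.

**Step 3.** Define $g_l(x)=\int_0^x 1\{t\notin\mathcal J_l\}\,dt$ and $W=(g_l(\hat b_{il}))_{N\times r}$.

**Step 4.** Output $\tilde F=\sqrt T\,XW(W^\top X^\top XW)^{-1/2}$.

Ties are broken by any fixed rule. If $s=0$, we set $\tilde F=\sqrt T\hat U$. If $s>0$, the inverse in Step 4 exists by (A.1) below.

Without Steps 2 and 3, that is, with $W=\hat B$, the procedure returns PCA. The bias of PCA comes from the correlation between each weight and the error it multiplies. The map $g_l$ is flat around every well-populated group, so most weights no longer respond to their own errors. Nearby groups may share a flat piece, which is why no separation is needed.

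Estimating factors by weighted averages follows Pesaran (2006) and Fan and Liao (2022). Pelger and Xiong (2022) threshold PCA weights for interpretability. The use of gaps to remove errors-in-variables bias goes back to Wald (1940) and Neyman and Scott (1951).

### 2.3 Homogeneity pursuit

Let $y_i^\top$ be the rows of $Y=X^\top\tilde F/T$. For a bandwidth $h\ge0$, let the $i$th row of $\tilde B_h$ be the average of all $y_j^\top$ with $\|y_j-y_i\|\le h$. This is one mean shift step (Fukunaga and Hostetler, 1975). Put $\tilde C_h=\tilde F\tilde B_h^\top$.

### 2.4 Selection of the tuning parameter

The estimator $\tilde F$ uses only $r$ and $K$. If a lower bound $d$ on the separation is known, we take $h=d/4$. Otherwise we use the method of Lepski (1991). Define
$$\psi(x)=\frac1T\min\{1,(Tx^2)^{1-q/2}\},\qquad R(h)=\frac K{NT}+\frac1{N^2}+\psi(1/K)^2+\psi(h),$$
with $\psi(0)=1/T$. Let $\mathcal H=\{0\}\cup\{2^{-j}:j\ge2,\ 2^{-j}\ge T^{-1/2}\}$. Given $\kappa\ge1$, let $\hat h$ be the largest $h\in\mathcal H$ such that
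$$N^{-1}\|\tilde B_h-\tilde B_{h'}\|_F^2\le\kappa R(h')\quad\text{for all }h'\in\mathcal H\text{ with }h'\le h.$$

## 3. Theoretical analysis

### 3.1 Assumptions

Fix $q\ge4$ and $M\ge1$, and let $d\in[0,1]$.

**Assumption 1.** $F$ is deterministic and $F^\top F=TI_r$.

**Assumption 2.** The singular values of $B/\sqrt N$ lie in $[1/M,M]$.

**Assumption 3.** $E=P_1SP_2$, where $P_1$ and $P_2$ are unknown deterministic square matrices with singular values in $[1/M,M]$. The entries $\epsilon_{tj}$ of $S$ are independent, with mean zero, variance one and $\mathbb E|\epsilon_{tj}|^q\le M^q$.

**Assumption 4.** There is a matrix $B^\circ$ with at most $K$ distinct rows, mutually at least $d$ apart, such that
$$\max_i\|b_i-b_i^\circ\|\le a:=(200MK\sqrt r)^{-1}.$$

We write $\gamma^2=\|B-B^\circ\|_F^2/N$, so exact groups correspond to $\gamma=0$. By conditioning, our upper bounds also hold for random $F$ with $F^\top F=TI_r$ that is independent of $S$. The case $q=4$, $\gamma=0$ therefore covers the grouped model of He et al. (2024a) under their Assumptions 1–3. We need neither their moment conditions on $F$ nor distinct eigenvalues of $B^\top B$. Groups may be singletons, and $d=0$ is allowed.

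### 3.2 Convergence rates of the fused estimators

**Theorem 3.1.** *Suppose that Assumptions 1–4 hold and $K\le\sqrt T$. There is a random orthogonal matrix $H$ such that, for every $h\in[0,d/4]$,*
$$\frac1T\mathbb E\|\tilde F-FH\|_F^2\lesssim\frac1N+\psi(1/K)^2=\frac1N+\frac{K^{2q-4}}{T^q},\tag{3.1}$$
$$\frac1N\mathbb E\|\tilde B_h-BH\|_F^2\lesssim\gamma^2+R(h),\tag{3.2}$$
$$\frac1{NT}\mathbb E\|\tilde C_h-C\|_F^2\lesssim\gamma^2+\frac1N+\psi(1/K)^2+\psi(h).\tag{3.3}$$

The bound (3.1) involves neither $d$ nor $\gamma$. For fixed $K$, it gives the rate $1/N$ of known loadings whenever $N\lesssim T^q$, whereas PCA needs $N\lesssim T^2$. In (3.2) and (3.3), the term $\psi(1/K)^2$ is at most $\psi(h)$ if $q=4$ or $K\le T^{1/4}$.

An unknown separation costs only a factor $\kappa$, which may diverge arbitrarily slowly.

**Corollary 3.1.** *Under the conditions of Theorem 3.1 with $\gamma=0$, we have $N^{-1}\|\tilde B_{\hat h}-BH\|_F^2\lesssim\kappa R(d)$ with probability $1-O(1/\kappa)$.*

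### 3.3 Minimax lower bounds

Let $\mathcal P(K,d)$ be the class of models satisfying Assumptions 1–4 with $B=B^\circ$. Let $\mathcal R_F$, $\mathcal R_B$ and $\mathcal R_C$ be the minimax expected losses over this class for
$$T^{-1}\operatorname{dist}(\hat F,F)^2,\qquad N^{-1}\operatorname{dist}(\hat B,B)^2,\qquad (NT)^{-1}\|\hat C-C\|_F^2,$$
where the infima are over all estimators.

**Theorem 3.2.** *There are $M_0$ and $n_0$, depending only on $r$ and $q$, such that for $M\ge M_0$, $N,T\ge n_0$, $K\ge2r$ and $d\in[0,1]$,*
$$\mathcal R_F\gtrsim\frac1N+\psi(d_*)^2,\qquad\mathcal R_B\gtrsim\frac1{NT}+\frac1{N^2}+\psi(d),\qquad\mathcal R_C\gtrsim\frac1N+\psi(d),$$
*where $d_*=\min\{1,\max(d,\sqrt{\log N}/K)\}$.*

Since $\psi(d_*)^2\ge T^{-q}$, combining the two theorems with $h=d/4$ gives the exact rates.

**Corollary 3.2.** *Under the conditions of Theorem 3.2, for fixed $K$ and $T\ge K^2$,*
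$$\mathcal R_F\asymp\frac1N+\frac1{T^q},\qquad\mathcal R_B\asymp\frac1{NT}+\frac1{N^2}+\psi(d),\qquad\mathcal R_C\asymp\frac1N+\psi(d),$$
*uniformly in $d$, with constants that may also depend on $K$.*

For $d=0$ and $2r\le K\le\sqrt T$, the bound (3.1) is optimal up to a factor $(\log N)^{q-2}$. For $d=0$ and $K\ge\sqrt{T\log N}$, the lower bound equals the PCA rate $N^{-1}+T^{-2}$. Up to a logarithm, $\sqrt T$ is thus the number of groups at which grouping stops helping with the factors.

### 3.4 Comparison with the PPCA estimators

The following model satisfies all of Assumptions 1–3 of He et al. (2024a) and has two equal, well-separated groups.

**Proposition 3.1.** *Let $r=1$, let $N$ and $T$ be even, and let $b_i=(-1)^i$. Let $F$ consist of independent symmetric signs, and let $S$ be Gaussian and independent of $F$. Take $P_2=I_N$ and $P_1P_1^\top=\operatorname{diag}(1,3,1,3,\dots)$. Suppose that $T\to\infty$ and $N/T^2\to\infty$. With probability tending to one, simultaneously for all $\lambda\ge0$ and $H\in\mathbb R$,*
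$$\frac{\|\hat F_\lambda-FH\|^2}T\ge\frac1{32T^2},\qquad\frac{\|\hat B_\lambda-BH\|^2}N\ge\frac{H^2}{2T},\qquad\frac{\|\hat C_\lambda-C\|_F^2}{NT}\ge\frac1{2T}.$$

For $N=T^4$, our Theorem 3.1 with $q=10$ and $h=1/4$ gives the rates $T^{-4}$, $T^{-5}$ and $T^{-4}$ in the same model.

The proposition also shows that the factor bound $O_p\{N^{-1}+\operatorname{Tr}(D^{-2})/(NT^2)\}$ stated by He et al. (2024a) needs a further condition when $\lambda\to\infty$. With $N=T^4$ and $\lambda=T$, it would give $O_p(T^{-4})$. The difficulty is that $B^\top D^{-1}B/N$ becomes singular as $\lambda\to\infty$. This happens unless $r=1$ and the mean loading stays away from zero. In that exceptional case, simple cross-sectional averaging already estimates the factor at rate $1/N$.

## 4. Conclusions and discussions

For a fixed number $K\ge2r$ of latent groups, we have found the minimax rates for factor scores, loadings and common components. The factor rate is governed by the number of moments and not by the separation. The other two rates depend on both.

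Some questions remain. For growing $K$, the factor bounds differ by a logarithm, and we have not matched the term $K/(NT)$ for the loadings. Our minimax class treats $F$ as a fixed parameter. For random factors satisfying the additional moment conditions of He et al. (2024a), the upper bounds are unchanged, but we prove only the factor lower bound $T^{-q-1}$, for $r=1$ (Remark B.1). This still excludes uniform consistency for fixed $T$. Finally, the constants in Section 2.2 were chosen to simplify the proofs and have not been tuned numerically.

## Appendix A. Proofs of the upper bounds

We use three standard inequalities.

**(P1)** (Rosenthal, 1970.) Independent centred variables satisfy
$$\mathbb E\Big|\sum\xi_j\Big|^q\lesssim\Big(\sum\mathbb E\xi_j^2\Big)^{q/2}+\sum\mathbb E|\xi_j|^q.$$
For a fixed unit vector $v$, the variable $v^\top e_i$ is a linear form in $S$ with coefficient norm at most $M^2$. Hence $\mathbb E|v^\top e_i|^q\lesssim1$.

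**(P2)** If a $T\times N$ matrix $A$ has independent centred entries, with variances at most $\sigma^2$ and fourth moments at most $\mu^4$, then
$$\|A\|_{L^4}\lesssim\sigma(\sqrt N+\sqrt T)+\mu(NT)^{1/4}.$$
Latała (2005) proves this bound for $\mathbb E\|A\|$. The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Theorem 6.20) gives $\|A\|_{L^4}\lesssim\mathbb E\|A\|+\|\max_{t,j}|a_{tj}|\|_{L^4}$, and the last term is at most $\mu(NT)^{1/4}$.

**(P3)** (Convex concentration; Boucheron et al., 2013, Theorem 6.10.) Let $Z$ be a convex $\ell$-Lipschitz function of independent variables, each confined to an interval of length $b$. Then $\mathbb P(Z>\mathbb EZ+x)\le\exp\{-x^2/(2b^2\ell^2)\}$.

Let $\mathcal G_1,\mathcal G_2,\dots$ be the groups of equal rows of $B^\circ$. Let $\Pi$ be the orthogonal projection in $\mathbb R^N$ onto vectors that are constant on each group. Define
$$\Xi(L)=\sup_{\|v\|\le1}\sum_{i=1}^N(|v^\top e_i|-L)_+^2,$$
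$$\eta=\frac{\|E\|}{\sqrt{NT}},\qquad\eta_1=\frac{\|E\Pi\|}{\sqrt{NT}},\qquad\eta_2=\frac{\Xi(a\sqrt T)}{NT}.$$
Because $\Xi$ is uniform in $v$, it applies to estimated directions without sample splitting.

**Lemma A.1.** *For all $L>0$, $\|\Xi(L)\|_{L^2}\lesssim NL^{2-q}+\sqrt{NT}+T$. If $K\le\sqrt T$, then*
$$\mathbb E\eta^4\lesssim\Big(\frac1N+\frac1T\Big)^2,\qquad\mathbb E\eta_1^4\lesssim\frac1{N^2},\qquad\mathbb E\eta_2^2\lesssim\psi(1/K)^2+\frac1{NT}+\frac1{N^2}.$$

*Proof.* By (P2), $\|E\|_{L^4}^2\lesssim N+T$. This bounds $\eta$. Since $\Xi(L)\le\|E\|^2$, it also proves the first claim for $N\le T$.

Let $N>T$ and $\tau=(N/T)^{1/4}$. Write $S=S'+S''$, where the entries of $S'$ are the centred versions of $\epsilon_{tj}1\{|\epsilon_{tj}|\le\tau\}$. Split $E=E'+E''$ accordingly. The entries of $S''$ have variances at most $M^4\tau^{-2}$ and bounded fourth moments. So (P2) gives $\|E''\|_{L^4}\lesssim(NT)^{1/4}$.

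Let $\phi$ be the Euclidean distance to the cube $[-L,L]^N$. It is convex and 1-Lipschitz, and $\Xi(L)^{1/2}=\sup_{\|v\|\le1}\phi(E^\top v)$. Take a $1/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^T$ with at most $5^T$ points. Every unit $x$ has $\max_{v\in\mathcal N}x^\top v\ge1/2$, so the convex hull of $2\mathcal N$ contains the unit ball. Therefore
$$\Xi(L)^{1/2}\le\max_{v\in\mathcal N}\phi(2E'^\top v)+\|E''\|.$$
For fixed $v$, (P1) applied to $S'$ gives
$$\mathbb E\phi(2E'^\top v)^2\le L^{2-q}\sum_i\mathbb E|2v^\top e_i'|^q\lesssim NL^{2-q}.$$
As a function of $S'$, $\phi(2E'^\top v)$ is convex and $2M^2$-Lipschitz in the Frobenius norm. By (P3), the maximum over $\mathcal N$ exceeds the largest of the means by $x$ with probability at most $5^T\exp\{-x^2/(32M^4\tau^2)\}$. Its $L^4$ norm is thus $\lesssim(NL^{2-q})^{1/2}+\tau\sqrt T$. Since $\tau\sqrt T=(NT)^{1/4}$, the first claim follows. Taking $L=a\sqrt T$ bounds $\eta_2$.

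Finally, let the columns of $V$ be an orthonormal basis of the range of $P_2\Pi$, which has dimension at most $K$. Then $\|E\Pi\|\le M^2\|SV\|$. The rows of $SV$ are independent with identity covariance, and by (P1) their norms have fourth moments $\lesssim K^2$. Hence $\mathbb E\|V^\top S^\top SV-TI\|_F^2\lesssim TK^2\le T^2$, and $\mathbb E\|SV\|^4\lesssim T^2$. ∎

Put $U=F/\sqrt T$, $\tilde U=\tilde F/\sqrt T$, $\Delta=(I-UU^\top)\tilde U$ and $\delta=\|\Delta\|\le1$.

**Lemma A.2.** *For every realization of $E$,*
$$\delta\lesssim\eta,\qquad\delta\lesssim\eta_1+\eta_2,\qquad\eta\delta\lesssim\eta\eta_1+\eta_2.$$

*Proof.* Write $\Xi=\Xi(a\sqrt T)$. Suppose first that $s>0$. Each $g_l$ is 1-Lipschitz and satisfies $|g_l(x)-x|\le6Kw=s/(2\sqrt r)$. Thus $\|W-\hat B\|\le s\sqrt N/2$. We can write $\hat B=V\Lambda$, where $V$ has orthonormal columns and $\Lambda$ is diagonal with entries at least $s\sqrt N$. Then
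$$\hat U^\top XW=\sqrt T\,\Lambda\{\Lambda+V^\top(W-\hat B)\},$$
and consequently
$$\sigma_r(XW)\ge N\sqrt T\,s^2/2.\tag{A.1}$$

If $\eta>1/(2M)$, then $\sqrt{\eta_2}\ge\eta-a\ge\eta/2$. So $\eta_2\gtrsim\eta\gtrsim1$, and all three claims hold whatever the value of $s$.

Assume from now on that $\eta\le1/(2M)$. Weyl's inequality gives $1/(2M)\le s\le\|X\|/\sqrt{NT}\le2M$. In particular, $w>6a$ and $\|W\|\le3M\sqrt N$. Since $(I-UU^\top)X=(I-UU^\top)E$, (A.1) yields
$$\delta\le8M^2\|EW\|/(N\sqrt T).\tag{A.2}$$
This proves $\delta\lesssim\eta$.

Let $\theta_i=\hat U^\top Ub_i^\circ$ and $W^\circ=(g_l(\theta_{il}))$. Although $W^\circ$ is random, it satisfies $W^\circ=\Pi W^\circ$ and $\|W^\circ\|\le\|B^\circ\|+s\sqrt N/2\le3M\sqrt N$. Hence
$$\|EW^\circ\|\le3M\sqrt N\,\|E\Pi\|.\tag{A.3}$$

Fix $l$. We have
$$|\hat b_{il}-\theta_{il}|\le a+|\hat u_l^\top e_i|/\sqrt T.\tag{A.4}$$
The set $\mathcal A=\{i:|\hat u_l^\top e_i|>2a\sqrt T\}$ has at most $\Xi/(a^2T)$ elements. By (A.4), the values $\hat b_{il}$ with $i\notin\mathcal A$ lie in at most $K$ intervals of length $6a<w$, and hence in at most $2K$ bins. The selected bins contain at least as many units as these bins. So at most $|\mathcal A|$ units lie outside the selected bins.

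Let $\mathcal D$ consist of those units together with $\mathcal A$, so that $|\mathcal D|\le2\Xi/(a^2T)$. If $i\notin\mathcal D$, the segment from $\hat b_{il}$ to $\theta_{il}$ lies in $\mathcal J_l$, and $W_{il}=W^\circ_{il}$. The $l$th column $z$ of $W-W^\circ$ is therefore supported on $\mathcal D$.

Let $E_{\mathcal D}$ consist of the columns of $E$ indexed by $\mathcal D$. The definition of $\Xi$ gives
$$\|E_{\mathcal D}\|\le a\sqrt{T|\mathcal D|}+\sqrt\Xi\le3\sqrt\Xi.$$
By (A.4) and the Lipschitz property,
$$\|z\|\le a\sqrt{|\mathcal D|}+\|E_{\mathcal D}\|/\sqrt T\le5\sqrt{\Xi/T}.$$
Thus $\|Ez\|\le15\,\Xi/\sqrt T$. Summing over $l$ and using (A.2) and (A.3) gives $\delta\lesssim\eta_1+\eta_2$. The last claim follows because $\eta\le1$. ∎

**Lemma A.3.** *Let $y_i=\mu_k+\zeta_i$ for $i\in\mathcal G_k$, where the $\mu_k$ are more than $3h$ apart. Then the local averages of Section 2.3 satisfy*
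$$\|\tilde B_h-\Pi Y\|_F^2\le144\sum_i\|\zeta_i\|^21\{\|\zeta_i\|>h/2\}.$$

*Proof.* For $h=0$ we have $\tilde B_h=Y$, and the claim is immediate. Let $h>0$. Call $i$ good if $\|\zeta_i\|\le h/2$, and bad otherwise. Let $\mathcal A_k$ be the set of bad units $j$ that either belong to $\mathcal G_k$ or satisfy $\|y_j-\mu_k\|\le3h/2$. Put $V_k=\sum_{j\in\mathcal A_k}\|\zeta_j\|^2$. Each bad unit belongs to at most two of these sets, and $|\mathcal A_k|\le4V_k/h^2$.

Fix $k$. Let $n$ be the number of good units in $\mathcal G_k$ and let $m$ be the mean of their $y_j$, with $m=\mu_k$ if $n=0$. Then $\|m-\mu_k\|\le h/2$. We compare three quantities with $m$.

* For bad $i\in\mathcal G_k$, the local average satisfies $\|\tilde b_i-m\|\le h+\|\zeta_i\|+h/2\le4\|\zeta_i\|$.
* For good $i\in\mathcal G_k$, the neighbourhood of $y_i$ contains all $n$ good units of $\mathcal G_k$. Its $n'$ other members belong to $\mathcal A_k$ and lie within $2h$ of $m$. Hence $\|\tilde b_i-m\|^2\le\{2hn'/(n+n')\}^2\le4h^2n'/n\le16V_k/n$.
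* The group mean $\bar y_k$ satisfies $|\mathcal G_k|\,\|\bar y_k-m\|^2\le\sum_{j\in\mathcal G_k\text{ bad}}\|y_j-m\|^2\le4V_k$, by the Cauchy–Schwarz inequality.

It follows that $\sum_{i\in\mathcal G_k}\|\tilde b_i-\bar y_k\|^2\le2(16+16+4)V_k$. Summing over $k$ completes the proof. ∎

**Proof of Theorem 3.1.** Let $G=U^\top\tilde U$, so that $\tilde U=UG+\Delta$ and $G^\top G=I-\Delta^\top\Delta$. Let $H$ be an orthogonal polar factor of $G$. Then $\|G-H\|\le\delta^2$, and
$$T^{-1}\|\tilde F-FH\|_F^2\le4r\delta^2.$$
Lemmas A.1 and A.2 now give (3.1). With the Cauchy–Schwarz inequality, they also give
$$\mathbb E\eta^2\delta^2\lesssim(NT)^{-1}+N^{-2}+\psi(1/K)^2.\tag{A.5}$$

Put $\xi_i=\|U^\top e_i\|$. We claim that, for all $h\le d/4$ simultaneously,
$$\frac{\|\tilde B_h-BH\|_F^2}N\lesssim\gamma^2+\eta^2\delta^2+\frac{\|U^\top E\Pi\|_F^2}{NT}+\frac{\psi(h)}N\sum_i(1+\xi_i^q).\tag{A.6}$$
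Since $N^{-1}\|B(G-H)\|_F^2\lesssim\delta^4\lesssim\eta^2\delta^2$, it suffices to prove this with $BG$ in place of $BH$.

If $\delta>1/2$, then $\eta\gtrsim1$. Each local average is within $h$ of $y_i$, and $Y-BG=E^\top\tilde U/\sqrt T$. The loss is therefore at most $2h^2+2r\eta^2\lesssim\eta^2\delta^2$.

If $\delta\le1/2$, then $\sigma_r(G)\ge\sqrt3/2$, so distinct rows of $B^\circ G$ are more than $3h$ apart. Write
$$Y=B^\circ G+E^\top UG/\sqrt T+Z,\qquad Z=(B-B^\circ)G+E^\top\Delta/\sqrt T.$$
Here $\|Z\|_F^2/N\le2\gamma^2+2r\eta^2\delta^2$. As $\Pi B^\circ=B^\circ$, the quantity $N^{-1}\|\Pi Y-BG\|_F^2$ is bounded by a constant times the first three terms of (A.6).

For $x,y,L\ge0$ we have $(x+y)^21\{x+y>L\}\le4x^21\{x>L/2\}+4y^2$. Lemma A.3 thus gives
$$\frac{\|\tilde B_h-\Pi Y\|_F^2}N\lesssim\frac1{NT}\sum_i\xi_i^21\{\xi_i>h\sqrt T/4\}+\frac{\|Z\|_F^2}N.$$
The inequality $\xi^21\{\xi>L\}\le\min(1,L^{2-q})(1+\xi^q)$ completes the proof of (A.6).

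By (P1), $\mathbb E\xi_i^q\lesssim1$. Also $\mathbb E\|U^\top E\Pi\|_F^2=\|P_1^\top U\|_F^2\|P_2\Pi\|_F^2\le M^4rK$. Taking expectations in (A.6) and using (A.5) gives (3.2). Finally, (3.3) follows from
$$\tilde C_h-C=\tilde F(\tilde B_h-BH)^\top+(\tilde F-FH)H^\top B^\top.\qquad∎$$

**Proof of Corollary 3.1.** By (A.5) and (A.6), there is a random variable $\Omega$ with $\mathbb E\Omega\lesssim1$ such that $N^{-1}\|\tilde B_h-BH\|_F^2\le\Omega R(h)$ for all $h\le d/4$. Let $h_*$ be the largest element of $\mathcal H\cap[0,d/4]$. Either $h_*\ge d/8$ or $d<8T^{-1/2}$, so $R(h_*)\lesssim R(d)$.

The event $\Omega\le\kappa/4$ has probability $1-O(1/\kappa)$. Since $R$ is nonincreasing, $h_*$ passes the test of Section 2.4 on this event. Thus $\hat h\ge h_*$, and the loss of $\tilde B_{\hat h}$ is at most $2\kappa R(h_*)+2\Omega R(h_*)\le3\kappa R(h_*)$. ∎

## Appendix B. Proof of Theorem 3.2

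We use two standard reductions to testing (Tsybakov, 2009, Chapter 2). Both apply to any pseudometric on the targets.

**(L1)** Suppose that models in the class are indexed by $\omega\in\{0,1\}^n$. Suppose that squared distances between targets are at least $\varepsilon$ times the Hamming distance, and that neighbouring laws have total variation distance at most $1-\pi$. Then the minimax risk is at least $n\varepsilon\pi/8$. This is Assouad's lemma, applied to the target nearest to the estimator.

**(L2)** Suppose that two priors give laws of $X$ within total variation distance $1/4$. Suppose that each prior puts mass at least $7/8$ on a subset of the class, and that targets from the two subsets are at least $2\varepsilon$ apart. Then the minimax risk is at least $\varepsilon^2/4$. Indeed, the test that chooses the nearer subset has total error at least $3/4$, of which at most $1/4$ arises outside the subsets.

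**Reduction to one factor.** Split the units into blocks $I_1,\dots,I_r$, each of size at least $\lfloor N/r\rfloor$. Put $T'=T-r+1$. For $\beta\in\mathbb R^N$ and a unit vector $u$ supported on the first $T'$ coordinates, let
$$F(u)=\sqrt T(u,\iota_{T'+1},\dots,\iota_T),\qquad B(\beta)=(\beta,\mathbf 1_{I_2},\dots,\mathbf 1_{I_r}).$$
The common component is $\sqrt Tu\beta^\top$ plus a fixed matrix supported on the last $r-1$ rows. Projecting $u$ on the span of $F(u')$ shows that
$$T^{-1}\operatorname{dist}(F(u),F(u'))^2\ge1-(u^\top u')^2.\tag{B.1}$$

Call $\beta$ *admissible* if $\|\beta_{I_1}\|^2\ge|I_1|/4$, $\|\beta\|^2\le4N$, and its entries take at most $K/r$ values, mutually at least $d$ apart. Then $B(\beta)$ satisfies Assumption 4 with $\gamma=0$.

It also satisfies Assumption 2 for $M\ge M_0$. The upper bound is clear. For the lower bound, the rows in $I_1$ give $\sqrt N|v_1|\lesssim\|Bv\|$. Then $\|\sum_{l\ge2}v_l\mathbf 1_{I_l}\|\le\|Bv\|+2\sqrt N|v_1|\lesssim\|Bv\|$. These constants depend only on $r$.

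Unless specified otherwise, the errors below are independent standard normal variables $z_{ti}$.

**Step 1: the term $\psi(d_*)^2$.** We construct two priors with exactly the same law of $X$. The idea is the ambiguity between direct and reverse regression (Frisch, 1934). Put
$$m=\max\{1,\min(T,\lfloor(3rd_*)^{-2}\rfloor)\},\qquad p=\psi(m^{-1/2})=\frac1T\Big(\frac mT\Big)^{q/2-1},\qquad\rho=1-2p.$$
Then $\psi(d_*)\lesssim p\le1/T$. For $i\le N$ and $k\le m$, draw independent pairs $(\nu_{ik},\nu'_{ik})$ of symmetric signs that disagree with probability $p$. Let $\alpha_i=m^{-1/2}\sum_k\nu_{ik}$ and $\alpha_i'=m^{-1/2}\sum_k\nu'_{ik}$. Generate the first two rows of $X$ as
$$x_{1i}=\sqrt T\alpha_i+z_{1i},\qquad x_{2i}=\sqrt T\alpha_i'+z_{2i}.$$
The other rows consist of the fixed matrix and Gaussian noise.

Condition on all the $\nu_{ik}$. This gives a factor model with
$$u^0=\frac{\iota_1+\rho\iota_2}{\sqrt{1+\rho^2}},\qquad\beta^0=\sqrt{1+\rho^2}\,\alpha,\qquad e_{2i}=z_{2i}+\sqrt{T/m}\sum_k(\nu'_{ik}-\rho\nu_{ik}).$$
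The summands are conditionally independent and centred. They are bounded by 2 and have variance $4p(1-p)$, whatever the value of $\nu_{ik}$. The errors are therefore independent, and every $e_{2i}$ has variance $1+4Tp(1-p)\in[1,5]$. By (P1),
$$\mathbb E|e_{2i}|^q\lesssim1+(Tp)^{q/2}+(T/m)^{q/2}mp\le3,$$
with a constant depending only on $q$. So Assumption 3 holds with diagonal $P_1$ and $P_2=I$.

Next, $\beta^0$ is admissible with probability at least $7/8$ for $N\ge n_0$. The norm conditions follow from Chebyshev's inequality, since $\mathbb E\alpha_i^2=1$ and $\mathbb E\alpha_i^4\le3$. If $m=1$, there are at most two values, at least 2 apart. If $m\ge2$, then $d_*=\max(d,\sqrt{\log N}/K)$, and the $\alpha_i$ lie on a lattice of spacing $2/\sqrt m\ge d$. By Hoeffding's inequality, $\max_i|\alpha_i|\le2\sqrt{\log N}$ with probability at least $1-2/N$. On that event there are at most $3\sqrt{m\log N}\le K/r$ values.

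Conditioning instead on the $\nu'_{ik}$ represents the same law of $X$ by a second prior. By symmetry it has the same properties, with $u^1=(\rho\iota_1+\iota_2)/\sqrt{1+\rho^2}$. Since
$$\{1-(u^{0\top}u^1)^2\}^{1/2}=\frac{1-\rho^2}{1+\rho^2}\ge p,$$
(B.1) and (L2) give $\mathcal R_F\gtrsim p^2\gtrsim\psi(d_*)^2$.

**Step 2: the term $\psi(d)$.** Put $d_0=\max(d,T^{-1/2})$ and $p=(\sqrt Td_0)^{-q}/2$, so that $d_0^2p=\psi(d)/2$. Take $u=\iota_1$ and $\beta=\mathbf 1+d_0\omega$. In each block, fix $\omega_i=0$ for $\lceil|I_l|/2\rceil$ units and let the other $\omega_i$ range over $\{0,1\}$. All these $\beta$ are admissible.

Let $e_{1i}=z_{1i}+\sqrt Td_0\chi_i$. Here the $\chi_i$ are independent and equal $1$, $-1$, $0$ with probabilities $p/2$, $p/2$, $1-p$. Assumption 3 holds. The laws of $\chi_i$ and $\chi_i+1$ share mass $p$, so neighbouring models are within total variation distance $1-p$.

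The fixed rows form a common submatrix whose smallest singular value is $\gtrsim\sqrt N$. For two members $B,B'$ of the family and any orthogonal $H$, it follows that $\sqrt N\|I-H\|_F\lesssim\|B'-BH\|_F$. The triangle inequality then gives $\|\beta'-\beta\|\lesssim\operatorname{dist}(B',B)$. Also $\|C'-C\|_F^2=T\|\beta'-\beta\|^2$. By (L1), both $\mathcal R_B$ and $\mathcal R_C$ are $\gtrsim d_0^2p$.

**Step 3: the term $1/N$.** Take $\beta=\mathbf 1$ and
$$u_\omega=\sqrt{1-1/N}\,\iota_1+\{N(T'-1)\}^{-1/2}\sum_{t=2}^{T'}(2\omega_t-1)\iota_t.$$
Neighbouring mean matrices have squared Frobenius distance $4T/(T'-1)\le8$. The total variation distance between their laws is thus bounded away from one. By (B.1), the normalized squared distances for both $F$ and $C$ are at least $\|u_\omega-u_{\omega'}\|^2/2$. Now (L1) gives $\mathcal R_F,\mathcal R_C\gtrsim1/N$.

**Step 4: the term $1/(NT)$.** Take $u=\iota_1$, and compare $\beta=\mathbf 1$ with $\beta'=\{1+(4NT)^{-1/2}\}\mathbf 1$. The means are at distance $1/2$, so the total variation distance is at most $1/4$. Moreover, $\operatorname{dist}(B',B)\ge\|B'\|_F-\|B\|_F\gtrsim T^{-1/2}$. By (L2), $\mathcal R_B\gtrsim1/(NT)$.

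**Step 5: the term $1/N^2$.** Let $\beta^0$ be a sign vector with $|\sum_{i\in I_1}\beta_i^0|\le1$. For a small $c>0$, put
$$\beta^1=\beta^0+c\mathbf 1/N,\qquad\Sigma_0=I,\qquad\Sigma_1=I+\beta^0\beta^{0\top}-\beta^1\beta^{1\top}.$$
Then $\|\Sigma_1-I\|_F\le3c$. Under prior $j$, draw $g\sim\mathcal N(0,I_{T'})$. Take $u=g/\|g\|$ (padded with zeros), $\beta=\|g\|\beta^j/\sqrt T$, $P_1=I$ and $P_2=\Sigma_j^{1/2}$.

Under both priors, the first $T'$ rows of $X$ are independent $\mathcal N(0,I+\beta^0\beta^{0\top})$ vectors. The other $r-1$ rows are independent of these, with the same means under both priors and covariance $\Sigma_j$. The Kullback–Leibler divergence is $O(rc^2)$, so the total variation distance is at most $1/4$ for small $c$.

With probability at least $7/8$, we have $\|g\|/\sqrt T\in[3/4,5/4]$, and then $\beta$ is admissible. Under prior 0, every column of $BH$ restricted to $I_1$ is a multiple of $\beta^0_{I_1}$. The distance from $\beta^1_{I_1}$ to that line is $\gtrsim c/\sqrt N$. Thus (L2) gives $\mathcal R_B\gtrsim N^{-2}$.

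Steps 1–5 together prove the theorem. ∎

**Remark B.1 (random factors).** Take $r=m=1$ and $T\ge3$ in Step 1, so that the loadings are bounded and admissible for every $N$. Multiply $X$ by an orthogonal matrix whose first two columns are $\sqrt{2/T}\cos(2\pi t/T)$ and $\sqrt{2/T}\sin(2\pi t/T)$. Each of the two resulting factor vectors $f$ has $f_t^2\le2$.

Replace $f$ by a random $F$, independent of $S$, that equals $f$ or $-f$ with probability $1/(2T)$ each. Otherwise let its entries be $\{(T-f_t^2)/(T-1)\}^{1/2}$ times independent symmetric signs. Then $\|F\|^2=T$, the entries are bounded with mean zero and variance one, and $\mathbb E(v^\top F)^2\le2$ for unit $v$. So Assumption 1 of He et al. (2024a) holds. Conditioning on $F=f$ shows that the minimax factor risk over these models is $\gtrsim T^{-q-1}$ for every $N$.

## Appendix C. Proof of Proposition 3.1

Write $b=B$, $u=F/\sqrt T$, $\Sigma=P_1P_1^\top$ and $z=E\mathbf 1/\sqrt N$. Since $b^\top\mathbf 1=0$, the vector $\hat u=\hat F_\lambda/\sqrt T$ is a top eigenvector of
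$$A=\frac{XX^\top}N+\frac\lambda Nzz^\top,\qquad\text{where}\quad\frac{XX^\top}N=Tuu^\top+\Sigma+Q.$$
Second moment calculations give $\|Eb\|=O_p(\sqrt{NT})$ and $\|EE^\top/N-\Sigma\|_F=O_p(T/\sqrt N)$. Hence $\|Q\|=o_p(1)$. All $o_p$ terms below are uniform in $\lambda$.

We have $\Sigma u=2u+v$ for a unit vector $v\perp u$. Also $\|z\|^2/T\to2$ in probability, while $u^\top z$ and $v^\top z$ are $O_p(1)$. The projection $v'$ of $v$ on $\{u,z\}^\perp$ therefore satisfies $\|v'-v\|=o_p(1)$.

Choose the sign of $\hat u$ so that $u^\top\hat u\ge0$, and suppose that $\|\hat u-u\|\le1/(4T)$. Outside an event of vanishing probability that does not depend on $\lambda$, we then have $(z^\top\hat u)^2\le\|z\|^2/4$ and $\|Q\|\le1$. The top eigenvalue $\mu$ of $A$ is at least $\lambda\|z\|^2/N$. Thus $\mu=\hat u^\top A\hat u\le T+4+\mu/4$, and $\mu\le2T$ for large $T$. This gives the contradiction
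$$\frac12\ge\mu\,v'^\top(\hat u-u)=v'^\top A\hat u=v'^\top(\Sigma+Q)\hat u=1+o_p(1).$$
So $1-(u^\top\hat u)^2\ge\|\hat u-u\|^2/2\ge1/(32T^2)$, which is the first claim.

For the other claims, note that $\Pi$ now projects on the span of $\mathbf 1$ and $b$. We have $\|E(I-\Pi)E^\top/N-\Sigma\|=o_p(1)$ and $\|X\|^2=NT\{1+o_p(1)\}$. The matrix $D^{-1}$ acts as $(1+\lambda)^{-1}$ on $\mathbf 1^\perp$. Hence
$$\|(I-\Pi)\hat B_\lambda\|^2\ge\frac{N\{1-o_p(1)\}}{T(1+\lambda)^2},\qquad\frac{(b^\top\hat B_\lambda)^2}N\le\frac{N\{1+o_p(1)\}}{(1+\lambda)^2}.$$
With probability tending to one, the squared sine of the angle between $\hat B_\lambda$ and $b$ is therefore at least $1/(2T)$ for all $\lambda$. This proves the second claim. It also proves the third, since every row of $\hat C_\lambda$ is a multiple of $\hat B_\lambda^\top$ and every row of $C$ is $\pm b^\top$. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

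Bonhomme, S., Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 1147–1184.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, B., Han, Y., Ji, T., Xu, K. (2026). Estimation and inference for matrix factor models with unknown loading groups. arXiv:2612.15700.

Chetverikov, D., Manresa, E. (2022). Spectral and post-spectral estimators for grouped panel data models. arXiv:2212.13324.

Dzemski, A., Okui, R. (2020). Convergence rate of estimators of clustered panel models with misclassification. arXiv:2008.04708.

Fan, J., Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *J. Amer. Statist. Assoc.* 117, 909–924.

Frisch, R. (1934). *Statistical Confluence Analysis by Means of Complete Regression Systems*. University of Oslo.

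Fukunaga, K., Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21, 32–40.

He, Y., Liu, D., Pan, G., Wang, Y. (2024a). Penalized principal component analysis for large-dimension factor model with group pursuit. arXiv:2407.19378.

He, Y., Ma, X., Wang, X., Wang, Y. (2024b). Large-dimensional robust factor analysis with group structure. arXiv:2405.07138.

Jana, S., Fan, J., Kulkarni, S. (2024). A provable initialization and robust clustering method for general mixture models. arXiv:2401.05574.

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133, 1273–1282.

Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Mugnier, M. (2022). A simple and computationally trivial estimator for grouped fixed effects models. arXiv:2203.08879.

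Neyman, J., Scott, E. L. (1951). On certain methods of estimating the linear structural relation. *Ann. Math. Statist.* 22, 352–361.

Pelger, M., Xiong, R. (2022). Interpretable sparse proximate factors for large dimensions. *J. Bus. Econom. Statist.* 40, 1642–1664.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica* 74, 967–1012.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 273–303.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tu and Wang (2023). Work on grouped factor loadings, cited here as described in He et al. (2024a,b).

Wald, A. (1940). The fitting of straight lines if both variables are subject to error. *Ann. Math. Statist.* 11, 284–300.
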